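\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
{\Large\bf A Short Proof of Efficiency for the\\[2pt]
Functional Accelerated Failure Time Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Liu, Su, Liu, Yin and Zhao (2024) showed that the spline sieve maximum
likelihood estimator of the scalar coefficients in the functional accelerated
failure time model is asymptotically normal, with the inverse information as
its covariance. We give a short proof of this theorem over the same range of
smoothness and tuning parameters. The bundled parameters are separated by
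comparing two shifts of the log-hazard function. The limit law then follows
from the first-order inequality at a constrained maximum, and all uniform
stochastic bounds come from Bernstein's inequality on a finite net. We make
explicit the conventions on which the original argument relies, dispense with
its conditional variance condition, and obtain a polynomial bound on the
remainder.
\end{abstract}

\section{Introduction}

The accelerated failure time (AFT) model is a linear regression for a
transformed, right-censored event time. For scalar covariates, efficient
estimators were constructed by Zeng and Lin (2007) through kernel smoothing
and by Ding and Nan (2011) through splines. Functional covariates have been
studied in the Cox model by Qu, Wang and Wang (2016), among others. Liu et
al.\ (2024) combined these two lines of work in the functional AFT model
\begin{equation}\label{model}
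T=\alpha_0^\top X+\int_0^1\beta_0(s)Z(s)\,ds+\varepsilon ,
\end{equation}
where $X\in\R^p$, $Z$ is a random curve, and the law of $\varepsilon$ is
unspecified. Their main result, Theorem~3, states that the sieve estimator of
$\alpha_0$ is asymptotically normal and attains the information bound.

The difficulty is that the regression parameters sit inside the argument of
an unknown log-hazard function. Ding and Nan (2011) developed a sieve
M-theorem for such bundled parameters. Related theory is given by Zhao, Wu and
Yin (2017) and Tang et al.\ (2020), and for functional covariates by Zhou et
al.\ (2024+). The proof of Liu et al.\ (2024) belongs to this tradition. It
uses three bracketing constructions, the rate theorem of Shen and Wong (1994),
a compactness argument for consistency, a second argument to separate the
rates, and an expansion of the second derivative of the likelihood. Lee,
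Stoltenberg and Mykland (2025) avoid empirical processes in other
semiparametric models by means of contiguity. Their method needs an
approximating model within Hellinger distance $O(n^{-1/2})$ of the truth,
which the conditions considered here do not provide.

Our proof replaces this machinery by three observations.
\begin{itemize}
\item[(i)] If two shifts of one function are both close to the true
log-hazard, then the shifts are close to each other. This separates the
parameters globally, without a preliminary consistency theorem.
\item[(ii)] The likelihood cannot increase from the estimator towards the
truth displaced in a least favorable direction. This inequality, used with
both signs, gives the linear expansion, even if the bounds on the spline
coefficients are active.
\item[(iii)] The tuning condition of the theorem leaves room to lose two
powers of the knot spacing and any factor $n^{o(1)}$. Crude derivative bounds
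and a union bound therefore suffice.
\end{itemize}
Observation (i) is a quantitative form of the independent-copy argument in
Proposition~2 of Liu et al.\ (2024). The path in (ii) is the local alternative
of Shen (1997); see also Chen and Shen (1998). Exponential bounds on nets are
a standard tool for sieves (Birg\'e and Massart, 1998), and the inverse
inequality that we use is that of Stone (1985, Lemma~11). From the literature
we need only Bernstein's inequality and textbook properties of B-splines.

Section~\ref{sec:method} defines the estimator, Section~\ref{sec:theory} gives
the conditions and results, and Section~\ref{sec:end} discusses their scope.
The proof occupies Appendices~\ref{app:A} and~\ref{app:B}.
Appendix~\ref{app:C}, which is not part of the proof, shows that one
hypothesis cannot be removed. Numbered statements of Liu et al.\ (2024) refer
to the arXiv version; we have not consulted the journal version.

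\section{Estimation Method}\label{sec:method}

Write $U=(X,Z)$, $\theta=(\alpha,\beta)$ and
$\mu(U,\theta)=\alpha^\top X+\int_0^1\beta Z$. The data are $n$ independent
copies of $(Y,\Delta,U)$, where $Y=\min(T,C)$, $\Delta=\one\{T\le C\}$, and
$\varepsilon$ is independent of $(U,C)$. Let $\lambda_0=e^{g_0}$ be the hazard
of $\varepsilon$ and let $r_0=Y-\mu(U,\theta_0)$. The analysis takes place on
a bounded interval $[a,b]$, where $a$ is the lower end of the range of $r_0$
and $b$ is a truncation time. Put $\sigma_\theta(u)=\mu(u,\theta-\theta_0)$,
so that $Y-\mu(U,\theta)=r_0-\sigma_\theta(U)$. With $\mathbb P_n$ the
empirical measure, the log-likelihood at $\xi=(\theta,g)$ is
\begin{equation}\label{lik}
l_n(\xi)=\mathbb P_n\Big[\Delta\one\{r_0\le b\}\,g\{r_0-\sigma_\theta(U)\}
-\int_a^b\one\{r_0\ge t\}\,e^{g\{t-\sigma_\theta(U)\}}\,dt\Big].
\end{equation}

Let $\omega$ and $\kappa$ be the smoothness indices in (A4) below. Let
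$\mathcal F_n$ and $\mathcal G_n$ consist of the combinations of the B-splines
of order $\lceil\omega\rceil+1$ for $[0,1]$, and of order
$\lceil\kappa\rceil+1$ for $[a,b]$, whose coefficients lie in $[-c_n,c_n]$.
The bound grows slowly, in the sense that $c_n\to\infty$ and $c_n=o(\log n)$.
Since \eqref{lik} evaluates $g$ at shifted points, the B-splines for $[a,b]$
are regarded as functions on $\R$, defined from the extended knot sequence.
For a compact set $\mathcal B\subset\R^p$, the estimator
$\hat\xi_n=(\hat\alpha_n,\hat\beta_n,\hat g_n)$ is any measurable maximizer of
$l_n$ over
\[
\Xi_n=\mathcal B\times\mathcal F_n\times\mathcal G_n .
\]

\section{Theoretical Results}\label{sec:theory}

For $r>0$, let $\mathcal H_r$ be the space of functions on the relevant
compact interval whose derivative of order $\lceil r\rceil-1$ is H\"older
continuous with exponent $r-\lceil r\rceil+1$. Define
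\[
w(t,u)=\lambda_0(t)P(r_0\ge t\mid U=u),\qquad t\in[a,b].
\]
This is the density of $(\varepsilon,U)$ on $\{\Delta=1\}$ with respect to
$dt\times P_U$. We keep the numbering of Liu et al.\ (2024) for the conditions.
\begin{enumerate}[label=(A\arabic*)]
\item $\alpha_0$ is an interior point of $\mathcal B$.
\item $U$ takes values in a bounded set $\mathcal U\subset\R^p\times L_2[0,1]$,
and $EX=0$, $EZ=0$.
\item $P(r_0>b\mid U)\ge\delta$ almost surely, for a constant $\delta>0$.
\item $\beta_0\in\mathcal H_\omega$ and $g_0\in\mathcal H_\kappa$, with
$\omega\ge1$ and $\kappa\ge3$. The function $g_0$ is non-constant and
non-periodic: no $y\in(0,b-a)$ satisfies $g_0(t+y)=g_0(t)$ for all
$t\in[a,b-y]$.
\item For some $\nu,q\in(0,1/2)$, $\mathcal F_n$ has $O(n^\nu)$ knots with
spacings $O(n^{-\nu})$, and all spacings for $\mathcal G_n$ are of exact order
$n^{-q}$. Exterior knots are included; those for $\mathcal F_n$ may coincide.
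\item For some $\eta>0$ and all $\theta$,
$\mathrm{Var}\{\mu(U,\theta)\mid r_0\}\ge\eta E\{\mu(U,\theta)^2\mid r_0\}$.
\item The functions $w(\cdot,u)$ are bounded in $\mathcal H_{\kappa-1}$,
uniformly in $u$.
\end{enumerate}
We shall not use (A6), nor the original requirement that $E(XX^\top)$ be
nonsingular.

For a bounded function $F(t,u)$ on $[a,b]\times\mathcal U$, set
\[
NF=\Delta\one\{r_0\le b\}F(r_0,U),\qquad
AF=\int_a^b\one\{r_0\ge t\}F(t,U)\lambda_0(t)\,dt ,
\]
and let $N_nF$ and $A_nF$ be their sample means. Both have expectation
$QF=E\int_a^bF(t,U)w(t,U)\,dt$. Let $\|F\|^2=E\int_a^bF(t,U)^2dt$; this norm
is also applied to functions of $t$ or $u$ alone. By (A3) and (A4), $w$ is
bounded above and away from zero, so $QF^2$ and $\|F\|^2$ are comparable. The
log hazard ratio and its linearization at $\xi_0=(\theta_0,g_0)$ are
\[
f_\xi(t,u)=g\{t-\sigma_\theta(u)\}-g_0(t),\qquad
L\zeta(t,u)=-\dot g_0(t)\,\mu\{u,(\zeta_\alpha,\zeta_\beta)\}+\zeta_g(t),
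\]
where $\zeta=(\zeta_\alpha,\zeta_\beta,\zeta_g)$ is a direction.

Let $e_1,\dots,e_p$ be the coordinate vectors. As in Liu et al.\ (2024), the
information is defined through least favorable directions
$(b_j^\star,\phi_j^\star)$ that minimize $Q\{L(e_j,-\beta,-\phi)^2\}$ over
square integrable $(\beta,\phi)$, with $b^\star_j\in\mathcal H_\omega$. Put
\begin{equation}\label{score}
\psi_j=L(e_j,-b_j^\star,-\phi_j^\star),\qquad
\dot l^\star_{\alpha_0}=N\psi-A\psi,\qquad I(\alpha_0)=Q(\psi\psi^\top).
\end{equation}
These are their efficient score and information bound.

\begin{remark}\label{rem}
Four points that the original statement leaves implicit have been fixed above
in accordance with its proof.
\begin{enumerate}[label=(\alph*)]
\item The criterion \eqref{lik} is the function $m$ of their Appendix~A.1. We
have written out the factor $\one\{r_0\le b\}$, which their formula for the
expected log-likelihood ratio requires.
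\item Their (A5) bounds the knot spacings only from above. Their proof,
however, treats $g$, $\dot g$ and $\ddot g$ as bounded by $c_n$ at shifted
points, and applies Stone's inverse inequality for equally spaced knots. Our
lower bound on the spacings serves only to give Lemma~\ref{lem:spline}(ii) and
(iii), which are a weaker form of the first property and the second property
itself.
\item Non-periodicity is understood on $[a,b]$, where $g_0$ is specified. The
identity excluded in (A4) is the one contradicted in their identifiability
proof.
\item They take the minimizer $b_j^\star$ in $\mathcal H_\omega$ and
approximate it at the rate $n^{-\omega\nu}$. Its existence does not follow
from (A1)--(A7), and without it the theorem is false
(Proposition~\ref{pro:example}).
\end{enumerate}
\end{remark}

Throughout, $K$ is a constant whose value may change, and
\[
c=\min\{\omega\nu,\ \kappa q,\ (1-\max\{\nu,q\})/2\},\qquad
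\rho=n^{-c},\qquad h=n^{-q}.
\]
We write $x\preceq y$ if $x\le K(e^{c_n}\log n)^K y$ for all large $n$, with
$K$ independent of $n$, $\xi$ and the sample. The factor suppressed in this
notation is $n^{o(1)}$. The first step recovers the shift from the hazard
ratio.

\begin{pro}\label{pro:shift}
Under (A1)--(A5), $\|\sigma_\theta\|\le Kc_n\|f_\xi\|$ for all large $n$ and
all $\xi\in\Xi_n$.
\end{pro}

The second step is a rough rate of convergence.

\begin{pro}\label{pro:rate}
Suppose that (A1)--(A5) hold and $c-q>1/4$. With probability tending to one,
$\|f_{\hat\xi_n}\|\preceq\rho$.
\end{pro}

The third step is a one-sided normal equation.

\begin{pro}\label{pro:normal}
Under the same conditions, let $\bar\xi=(\bar\alpha,\bar\beta,\bar g)\in\Xi_n$
and $\psi_n(t,u)$ be nonrandom sequences with
$\|L(\bar\xi-\xi_0)-\psi_n\|_\infty\preceq\rho/h$. Outside an event of
probability tending to zero,
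\[
(N_n-A_n)\psi_n-Q\{\psi_nL(\hat\xi_n-\xi_0)\}\preceq(\rho/h)^2
\]
whenever the segment from $\hat\alpha_n$ to $\bar\alpha$ lies in $\mathcal B$.
\end{pro}

Since $c-q>1/4$ makes the right side $o(n^{-1/2})$, we arrive at Theorem~3 of
Liu et al.\ (2024), together with a bound on the remainder.

\begin{thm}\label{thm}
Suppose that (A1)--(A5) and (A7) hold, that $I(\alpha_0)$ in \eqref{score} is
nonsingular, and that $c-q>1/4$. Then
\[
\hat\alpha_n-\alpha_0=I(\alpha_0)^{-1}\mathbb P_n\dot l^\star_{\alpha_0}
+O_p\big(n^{-2(c-q)+o(1)}\big),
\]
and $\sqrt n(\hat\alpha_n-\alpha_0)$ converges in distribution to
$N\{0,I(\alpha_0)^{-1}\}$.
\end{thm}

The last result justifies Remark~\ref{rem}(d).

\begin{pro}\label{pro:example}
There is a model with $p=1$ that satisfies (A1)--(A7), $EX^2>0$, $c-q>1/4$ and
$\inf_{\beta,\phi}Q\{L(1,-\beta,-\phi)^2\}>0$, in which
$\sqrt n(\hat\alpha_n-\alpha_0)\to\infty$ in probability along a subsequence.
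\end{pro}

\section{Concluding Remarks}\label{sec:end}

The efficiency theorem needs neither sharp rates for the separate parameters
nor uniform consistency of $\hat g_n$ and its derivative. We have therefore
bypassed Theorems~1 and~2 of Liu et al.\ (2024), and do not reprove them in
their sharp form. Our result concerns the setting described in
Remark~\ref{rem}. In particular, it inherits from the original analysis a
window $[a,b]$ located by the true residuals. We make no claim for data-driven
windows or for arbitrarily clustered knots in $\mathcal G_n$.

\appendix
\section{Proofs of Theorems}\label{app:A}

\subsection{Lemmas}

Identify $\xi\in\Xi_n$ with its coefficient vector, of dimension
$d_n=O(n^{\max\{\nu,q\}})$. The definition of $c$ gives
$n^{-\omega\nu}\le\rho$, $h^\kappa\le\rho$ and $d_n/n=O(\rho^2)$. If
$c-q>1/4$, then $q<1/4$ because $c<1/2$, and hence $\rho\le h^2$. Uniformly on
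$\Xi_n$, both $|\sigma_\theta|$ and $|f_\xi|$ are at most $Kc_n$. Taylor's
formula thus gives, for $f=f_\xi$,
\begin{equation}\label{exp}
e^f\preceq1,\qquad |e^f-1|\preceq|f|,\qquad f^2\preceq e^f-1-f\preceq f^2 .
\end{equation}

\begin{lemma}\label{lem:spline}
Assume (A4) and (A5).
\begin{enumerate}[label=(\roman*)]
\item For large $n$, a fixed function in $\mathcal H_\omega$ is within
$O(n^{-\omega\nu})$ of $\mathcal F_n$, uniformly on $[0,1]$. A fixed function
in $\mathcal H_r$, $r\le\kappa$, is within $O(h^r)$ of $\mathcal G_n$,
uniformly on $[a,b]$. The approximants can be chosen with coefficients $O(1)$.
\item A spline $g$ in the span of $\mathcal G_n$, with coefficient vector
$\gamma$, is twice continuously differentiable on $\R$, vanishes outside
$[a-Kh,b+Kh]$, and satisfies $\sup_\R|g^{(k)}|\le K\|\gamma\|_\infty h^{-k}$
for $k=0,1,2$.
\item Every such $g$ satisfies
$\|\dot g-\dot g_0\|\le Kh^{-1}(\|g-g_0\|+h^\kappa)$.
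\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:net}
Assume (A1)--(A5). Let $\{F_\xi:\xi\in\Xi_n\}$ be a nonrandom family with
$\|F_\xi\|_\infty\le B_n$, where $B_n\ge1$, and
$\|F_\xi-F_{\xi'}\|_\infty\le n\|\xi-\xi'\|_\infty$. With probability tending
to one, for all $\xi\in\Xi_n$,
\[
|(N_n-Q)F_\xi|+|(A_n-Q)F_\xi|\preceq\rho\|F_\xi\|+\rho^2B_n .
\]
\end{lemma}

By Lemma~\ref{lem:spline}(ii), the maps from $\xi\in\Xi_n$ to
$g\{t-\sigma_\theta(u)\}$ and $\dot g\{t-\sigma_\theta(u)\}$ have Lipschitz
constants $\preceq h^{-1}$ and $\preceq h^{-2}$, uniformly in $(t,u)$. By the
product rule, each family to which we apply Lemma~\ref{lem:net} then has
Lipschitz constant $\preceq h^{-2}$, which is eventually below $n$.

\subsection{Proof of Proposition \ref{pro:shift}}

\begin{proof}
For $g\in\mathcal G_n$ and $s\in\R$, put $E_s(t)=g(t-s)-g_0(t)$ on $[a,b]$. We
claim that, for large $n$ and a constant $k>0$ depending only on $g_0$,
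\begin{equation}\label{two}
\|E_s\|+\|E_{s'}\|\ge k\min(|s-s'|,1)\qquad\text{for all }s,s'\in\R .
\end{equation}
Assume $y=s-s'>0$. Put $D=b-a$ and
$\eta=\|g_0\|^2/(4\|g_0\|_\infty^2)\in(0,D)$.

Suppose first that $y\le D-\eta$. For $t\in[a,b-y]$ the function $g$ cancels in
\[
E_{s'}(t)-E_s(t+y)=g_0(t+y)-g_0(t).
\]
So the left side of \eqref{two} is at least
$\Gamma(y)=\|g_0(\cdot+y)-g_0\|_{L_2[a,b-y]}$. By (A4), $\Gamma(y)/y$ is
continuous and positive on $(0,D-\eta]$, and tends to $\|\dot g_0\|>0$ as
$y\to0$. It is therefore bounded away from zero.

Suppose next that $y>D-\eta$. For large $n$, $g$ vanishes outside
$[a-\eta/2,b+\eta/2]$. Thus $g(t-s)$ and $g(t-s')$ can both be nonzero only on
an interval of length less than $2\eta$. Elsewhere on $[a,b]$ we have
$|g_0|\le|E_s|+|E_{s'}|$, so the left side of \eqref{two} is at least
$\|g_0\|/\sqrt2$. This proves the claim.

Now take $s=\sigma_\theta(U)$ and $s'=\sigma_\theta(U')$, where $U'$ is an
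independent copy of $U$. Since $|s-s'|\le Kc_n$, \eqref{two} gives
$|s-s'|\le Kc_n(\|E_s\|+\|E_{s'}\|)$. Square this and take expectations. The
mean of $\|E_s\|^2$ is $\|f_\xi\|^2$, and that of $(s-s')^2$ is
$2E\sigma_\theta(U)^2$, because $E\sigma_\theta(U)=0$ by (A2).
\end{proof}

\subsection{Proof of Proposition \ref{pro:rate}}

\begin{proof}
Let $\xi_{0n}=(\alpha_0,\beta_{0n},g_{0n})\in\Xi_n$ approximate $\xi_0$ as in
Lemma~\ref{lem:spline}(i). Its shift and $g_{0n}-g_0$ are uniformly $O(\rho)$,
and $\|\dot g_{0n}\|=O(1)$ by Lemma~\ref{lem:spline}(iii). Expanding $g_{0n}$
about $t$ to second order gives
\[
\|f_{\xi_{0n}}\|\preceq\rho+\rho\|\dot g_{0n}\|+\rho^2/h^2\preceq\rho .
\]
For any $\xi\in\Xi_n$, with $f=f_\xi$,
\begin{equation}\label{ratio}
\begin{split}
l_n(\xi)-l_n(\xi_0)&=N_nf-A_n(e^f-1)\\
&=-Q(e^f-1-f)+(N_n-Q)f-(A_n-Q)(e^f-1).
\end{split}
\end{equation}
By Lemma~\ref{lem:net} and \eqref{exp}, with probability tending to one the
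last two terms are $\preceq\rho\|f\|+\rho^2$ in absolute value for all $\xi$.
Hence $l_n(\hat\xi_n)\ge l_n(\xi_{0n})$ and \eqref{exp} imply
$\|f_{\hat\xi_n}\|^2\preceq\rho\|f_{\hat\xi_n}\|+\rho^2$, which is the
assertion.
\end{proof}

\subsection{Proof of Proposition \ref{pro:normal}}

\begin{proof}
For $\xi\in\Xi_n$, the derivative of $f_\xi$ in the direction $\bar\xi-\xi$ is
\[
\chi_\xi(t,u)=-\dot g\{t-\sigma_\theta(u)\}\,\mu(u,\bar\theta-\theta)
+(\bar g-g)\{t-\sigma_\theta(u)\}.
\]
We have $\|\chi_\xi\|_\infty\preceq1/h$ and $\|\psi_n\|_\infty\preceq1$. Work
on the event where the conclusion of Proposition~\ref{pro:rate} holds, as does
that of Lemma~\ref{lem:net} for the families $\chi_\xi-\psi_n$ and
$\chi_\xi e^{f_\xi}-\psi_n$. From now on take $\xi=(\theta,g)=\hat\xi_n$, drop
the subscripts on $f$, $\chi$ and $\sigma$, and put $\ell=L(\xi-\xi_0)$.

We first collect deterministic consequences of $\|f\|\preceq\rho$.
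Proposition~\ref{pro:shift} gives $\|\sigma\|\preceq\rho$. Since
$g(t)-g_0(t)=f+g(t)-g(t-\sigma)$, parts (ii) and (iii) of
Lemma~\ref{lem:spline} give, in turn,
\begin{gather*}
\|g-g_0\|\preceq\rho/h,\qquad\|\ell\|\preceq\rho/h,\qquad
\|\dot g-\dot g_0\|\preceq\rho/h^2,\\
\|\dot g(t-\sigma)-\dot g_0(t)\|\le\|\sigma\|\sup_\R|\ddot g|
+\|\dot g-\dot g_0\|\preceq\rho/h^2 .
\end{gather*}
Apply these bounds to the identities
\begin{align*}
f-\ell&=\{g(t-\sigma)-g(t)+\sigma\dot g(t)\}-\sigma\{\dot g(t)-\dot g_0(t)\},\\
\chi-\psi_n&=-\{\dot g(t-\sigma)-\dot g_0(t)\}\mu(u,\bar\theta-\theta)
+\{(\bar g-g)(t-\sigma)-(\bar g-g)(t)\}\\
&\quad+\{L(\bar\xi-\xi_0)-\psi_n\}-\ell .
\end{align*}
In the first, the leading term is $\preceq\sigma^2/h^2$ in absolute value, and
the other is handled by the Cauchy--Schwarz inequality. In the second, the
leading term has norm $\preceq\rho/h^2$ and the other three have norm
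$\preceq\rho/h$. Together with \eqref{exp}, this yields
\begin{equation}\label{key}
Q|f-\ell|\preceq(\rho/h)^2,\qquad
\|\chi-\psi_n\|+\|\chi e^f-\psi_n\|\preceq\rho/h^2 .
\end{equation}

The sets $\mathcal F_n$ and $\mathcal G_n$ are convex, so the segment from
$\xi$ to $\bar\xi$ lies in $\Xi_n$. The derivative of $l_n$ along it is
nonpositive at the maximizer $\xi$. By the first line of \eqref{ratio},
\begin{align*}
0&\ge N_n\chi-A_n(\chi e^f)\\
&=(N_n-A_n)\psi_n-Q(\psi_n\ell)\\
&\quad+(N_n-Q)(\chi-\psi_n)-(A_n-Q)(\chi e^f-\psi_n)\\
&\quad-Q\{(\chi-\psi_n)(e^f-1)\}-Q\{\psi_n(e^f-1-f)\}-Q\{\psi_n(f-\ell)\}.
\end{align*}
Each of the last five terms is $\preceq(\rho/h)^2$ in absolute value. For the
two empirical terms this follows from \eqref{key} and Lemma~\ref{lem:net} with
$B_n\preceq1/h$. For the remaining three it follows from \eqref{exp},
\eqref{key} and the Cauchy--Schwarz inequality.
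\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
By its minimizing property, $\psi$ is $Q$-orthogonal to every $L\zeta$ with
$\zeta_\alpha=0$. Consequently
\begin{equation}\label{orth}
Q(\psi\,L\zeta)=I(\alpha_0)\zeta_\alpha\qquad\text{for every direction }\zeta .
\end{equation}
Orthogonality to all functions of $t$ also gives
\[
\phi^\star(t)=-\dot g_0(t)\,
\frac{E\{(X-\int b^\star Z)\,w(t,U)\}}{E\,w(t,U)},
\]
so $\phi_j^\star\in\mathcal H_{\kappa-1}$ by (A4) and (A7), and $\psi$ is
bounded. Taking $\zeta=(\hat\theta_n-\theta_0,0)$ in \eqref{orth} shows that
$|\hat\alpha_n-\alpha_0|\le K\|\sigma_{\hat\theta_n}\|$. This is $o_p(1)$ by
Propositions~\ref{pro:shift} and~\ref{pro:rate}.

Fix a closed ball in $\mathcal B$ with center $\alpha_0$ and radius $r>0$. It
contains $\hat\alpha_n$ with probability tending to one. For $x=\pm re_j$, let
$\bar\xi\in\Xi_n$ approximate $\xi_0+(x,-x^\top b^\star,-x^\top\phi^\star)$ as
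in Lemma~\ref{lem:spline}(i), with $\bar\alpha=\alpha_0+x$. Then
\[
\|L(\bar\xi-\xi_0)-x^\top\psi\|_\infty=O(n^{-\omega\nu}+h^{\kappa-1})=O(\rho/h).
\]
Proposition~\ref{pro:normal} with $\psi_n=x^\top\psi$ and \eqref{orth} give,
with probability tending to one,
\[
x^\top\big\{\mathbb P_n\dot l^\star_{\alpha_0}
-I(\alpha_0)(\hat\alpha_n-\alpha_0)\big\}\preceq(\rho/h)^2=n^{-2(c-q)} .
\]
The $2p$ choices of $x$ yield the stated expansion, whose remainder is
$o_p(n^{-1/2})$.

It remains to compute the covariance of the centered vector
$\dot l^\star_{\alpha_0}$. For bounded $F$, put
$\bar F(t,u)=\int_a^tF(s,u)\lambda_0(s)\,ds$. Then $(NF)^2=N(F^2)$,
$NF\cdot AF=N(F\bar F)$ and $(AF)^2=2A(F\bar F)$, whence $E(NF-AF)^2=QF^2$.
The covariance is thus $I(\alpha_0)$, and the central limit theorem applies.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{app:B}

\subsection{Proof of Lemma \ref{lem:spline}}

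\begin{proof}
The B-splines $B_j$ of order $m$ are nonnegative, have sum at most one, and
are each supported on $m$ consecutive knot intervals. They have dual
functionals $\pi_j$ with $|\pi_j\phi|\le K\sup_{\mathrm{supp}B_j}|\phi|$,
where $K$ depends only on $m$ (Schumaker, 1981, Theorem~4.41).

(i) Continue $\phi$ past the endpoints by its Taylor polynomials and take
$\sum_j(\pi_j\phi)B_j$. Its coefficients are bounded, and so eventually below
$c_n$. This operator is local and bounded, and on the interval it reproduces
polynomials of degree less than $m$. Comparison with a local Taylor polynomial
of $\phi$ gives the error bound.

(ii) The knots $t_j$ are simple and $m\ge4$, so $g$ is twice continuously
differentiable. Its derivative is a spline of order $m-1$ with coefficients
$(m-1)(\gamma_j-\gamma_{j-1})/(t_{j+m-1}-t_j)$, where absent coefficients are
zero (de Boor, 2001, Chapter~X). Apply this formula twice.

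(iii) On a knot interval $J\subset[a,b]$, let $P_J$ be a Taylor polynomial of
$g_0$ of degree $\lceil\kappa\rceil-1$. Then $|g_0-P_J|\le Kh^\kappa$ and
$|\dot g_0-\dot P_J|\le Kh^{\kappa-1}$ on $J$. As $g-P_J$ is a polynomial of
bounded degree, rescaling and equivalence of norms give
$\|\dot g-\dot P_J\|_{L_2(J)}\le Kh^{-1}\|g-P_J\|_{L_2(J)}$. Square and sum
over $J$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:net}}

\begin{proof}
Bernstein's inequality states that the average $\bar V$ of $n$ independent
copies of a variable $V$ with $|V|\le B$ satisfies
\[
P\big\{|\bar V-EV|>(2xEV^2/n)^{1/2}+Bx/n\big\}\le2e^{-x},\qquad x>0
\]
(Boucheron, Lugosi and Massart, 2013, Theorem~2.10). The variables $NF_\xi$
and $AF_\xi$ are bounded by $KB_n$ and have second moments at most
$K\|F_\xi\|^2$. For large $n$, $\Xi_n$ contains an $n^{-2}$-net with at most
$n^{3d_n}$ points. Take $x=4d_n\log n$, so that $x/n\preceq\rho^2$. The
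asserted bound then holds on the net outside an event of probability at most
$4n^{-d_n}$. Passing from $\xi$ to the nearest point of the net changes
$F_\xi$ uniformly by at most $1/n\le\rho^2$.
\end{proof}

\section{Proof of Proposition \ref{pro:example}}\label{app:C}

\begin{proof}
Take $\mathcal B=[-2,2]$, $\alpha_0=0$, $\beta_0(s)=s^3$ and $[a,b]=[0,1]$. Let
$\varepsilon\ge0$ have hazard $e^t$, and put $C=\mu(U,\theta_0)+2$. Choose
$\omega=2$, $\kappa=7$, $\nu=0.16$ and $q=0.05$, so that $c-q=0.27$ and
$3\nu<1/2$. For $\mathcal F_n$ use $2^{\lfloor\nu\log_2n\rfloor}$ equal
intervals and repeated end knots. The resulting spaces of quadratic splines
are nested, and their union is dense in $L_2[0,1]$.

We choose $b_k$, $n_k$ and $\varphi_k$ inductively. Given linearly independent
$\varphi_1,\dots,\varphi_{k-1}$, density provides a spline $b_k$ in this union
with $\int b_k\varphi_j=1$ for $j<k$. Choose $n=n_k$ so large that the
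partition is strictly finer than the preceding one, $n^{1/2-3\nu}\ge4^k$, and
both $b_k$ and $\beta_{0n}-b_k$ lie in $\mathcal F_n$. This is possible because
knot insertion does not increase the largest absolute coefficient and
$c_n\to\infty$. On each interval of this partition, let $\varphi_k$ be the
rescaled cubic Legendre polynomial. Its new jumps make it linearly independent
of its predecessors. Moreover $|\varphi_k|\le1$,
$\int\beta_0\varphi_k\ge n_k^{-3\nu}/140$, and $\varphi_j$ is orthogonal to
$\mathcal F_{n_k}$ for all $j\ge k$.

Let $R,R'$ be symmetric signs and let $P(J=k)=2^{-k}$ for $k\ge1$, with $R$,
$R'$, $J$ and $\varepsilon$ independent. Put $X=R'+R$ and $Z=R\varphi_J$. Then
$r_0=\min(\varepsilon,2)$ is independent of $U$ and
$w(t,u)=\exp(t+1-e^t)$, so (A1)--(A7) hold. Because $R'$ is independent of
$(R,Z)$, the infimum in the proposition is at least $w_0=\int_0^1w\,dt>0$.

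For $n=n_k$, put $V=X-\int b_kZ=R'+R\one\{J\ge k\}$. Apply
Proposition~\ref{pro:normal} with $\bar\xi=\xi_{0n}+(1,-b_k,0)$ and
$\psi_n=-V$. Since $|V|\le2$, we have $(N_n-A_n)\psi_n=O_p(n^{-1/2})$. Using
$EV=0$ and the orthogonality of $\hat\beta_n$ to $\varphi_j$ for $j\ge k$, we
obtain
\[
w_0\Big\{(1+2^{1-k})\hat\alpha_n-\sum_{j\ge k}2^{-j}\!\int\beta_0\varphi_j\Big\}
=Q\{\psi_nL(\hat\xi_n-\xi_0)\}\ge-O_p(n^{-1/2}).
\]
The sum is at least $2^kn^{-1/2}/140$, so
$\sqrt{n_k}\,\hat\alpha_{n_k}\to\infty$ in probability.
\end{proof}

\end{document}
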